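# How Much Can Dual Denoising Help? Matching Error Bounds for Synchronous DP-Norm on Bounded-Degree Vertex-Transitive Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— DP-Norm is a differentially private primal-dual algorithm for decentralized federated learning that damps its dual variables with a denoising term. Its published privacy error τ improves with neither the number of nodes N nor the denoising weight. We determine the worst-case error of synchronous, full-batch DP-Norm, started at zero, for smooth Lipschitz convex costs with bounded stationary points on vertex-transitive graphs of bounded degree. For small τ and all hyperparameters allowed by its privacy theorem, one spectral formula gives the error up to constants whenever that formula is at most one. With a constant denoising weight, no tuning improves on τ, however large N is. With a smaller weight, denoising can give a polynomial gain. On a ring, error τ/√N takes Θ(N^{5/2}/τ) rounds without denoising and Θ(N^{11/6}/τ) rounds with the best weight. On expanders, denoising gains at most a constant factor.**

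***Index Terms*— Federated learning, differential privacy, primal-dual optimization, lower bounds, network topology.**

## I. Introduction

In decentralized federated learning (FL), nodes train a model by exchanging messages with their neighbors. To obtain differential privacy (DP), each node perturbs its messages. A primal-dual method stores these perturbations in its dual variables, where they can circulate for many rounds.

Fukami, Murata, Niwa, and Tyou [1] addressed this problem with DP-Norm, which adds the denoising term $\frac{\alpha}{2}\|\lambda\|^2$ to the dual cost. For convex costs, they bounded the privacy error by

$$\tau=\widetilde O\Big(\frac{\sqrt p}{d\varepsilon}+\frac{\sqrt p}{KB\varepsilon}\Big).$$

Here $p$ is the dimension, $d$ the number of samples per node, $K$ the number of local steps, and $B$ the batch size. In their experiments, a moderate $\alpha$ helps and a large $\alpha$ hurts. The bound shows neither effect, nor any benefit from adding nodes.

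We determine how far this bound can be improved. Let $\mu$ be the step size, $R$ the number of rounds, and $\Delta$ the degree. Put $h=\mu K$, $a=\alpha/\Delta$, and $T=hR$. For small $\tau$, the worst-case error of synchronous, full-batch DP-Norm on a vertex-transitive graph is

$$\frac1T+T\tau^2\cdot\frac1N\sum_{\nu}\min\Big\{1,\ \frac a\nu+\frac{h^2}{a+h\nu}\Big\},\tag{1}$$

up to constants depending on $\Delta$, whenever (1) is at most one. The sum runs over the eigenvalues of the normalized Laplacian. The assumptions are listed in Subsec. V-A.

Our contributions are as follows.

### A. (C1) Lower Bounds (Sec. V)

We construct convex costs that force the error (1) for every admissible choice of hyperparameters. This holds for every batch size, and all nodes have the same cost. We also show that the full-batch noise level of [1] is necessary up to a constant when $T\ge1$, $\varepsilon\le1$, and $\delta\le\varepsilon/8$.

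### B. (C2) A Matching Upper Bound (Sec. V)

We prove that (1) bounds both the primal and the dual error of full-batch DP-Norm on every regular graph.

### C. (C3) Optimal Hyperparameters (Sec. VI)

We minimize (1). On a ring, the topology tested in [1], the best weight is $\alpha\asymp(\mu K)^{3/2}$. It reduces the number of rounds needed for error $\tau/\sqrt N$ by a factor of order $N^{2/3}$, and no admissible weight does better.

## II. Preliminary

### A. Problem Settings

The network is a connected, simple, $\Delta$-regular graph with $N\ge2$ nodes and neighbor sets $\mathcal E_i$. Let $P$ be its adjacency matrix divided by $\Delta$. Sums over $\nu$ run over the eigenvalues of $I-P$, with multiplicity. Sums over $i,j$ run over ordered pairs of neighbors.

Node $i$ has a cost $f_i:\mathbb R^p\to\mathbb R$, the average of $d$ per-sample costs. Edges carry signs $A_{i|j}=-A_{j|i}\in\{\pm1\}$. A stationary point of the denoised problem of [1] satisfies

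$$\nabla f_i(w_i^*)=\sum_{j\in\mathcal E_i}A_{i|j}\lambda^*_{i|j},\qquad \lambda^*_{i|j}=\lambda^*_{j|i},\qquad w_j^*-w_i^*=2\alpha A_{i|j}\lambda^*_{i|j}.\tag{2}$$

We use the error criterion of [1, Theorem 2]:

$$\mathrm{Err}=\frac1N\sum_i\mathbb E\,D_{f_i}(w_i^{\rm out},w_i^*)+\frac\alpha N\sum_{i,j}\mathbb E\,|\lambda^{\rm out}_{i|j}-\lambda^*_{i|j}|^2 .\tag{3}$$

Here $D_f(w,v)=f(w)-f(v)-\langle\nabla f(v),w-v\rangle$, and $|\cdot|$ is the Euclidean norm. Unless stated otherwise, $C$ and the constants in $\lesssim,\gtrsim,\asymp$ depend only on $\Delta$.

### B. (ε, δ)-Differential Privacy

The algorithm is $(\varepsilon,\delta)$-DP if the transcript $\mathcal M$ of all messages satisfies

$$\Pr[\mathcal M(\mathbf x)\in S]\le e^\varepsilon\Pr[\mathcal M(\mathbf x')\in S]+\delta$$

for all events $S$ and all data sets $\mathbf x,\mathbf x'$ that differ in one sample.

## III. Prior Works

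### A. Decentralized FL With DP

DP-Norm extends edge-consensus learning [2] and the primal-dual method of multipliers [3]. The analyses of DP-Norm [1] and of private ADMM [4], [5] give upper bounds on the error. Recent guarantees for other private decentralized methods appear in [6], [7].

Lowy and Razaviyayn [8] studied a broad class of protocols without a trusted server. For these, the optimal excess empirical risk is $\sqrt p/(d\varepsilon\sqrt N)$ up to logarithms. This makes $\tau/\sqrt N$ the natural benchmark, but it does not say when DP-Norm reaches it.

For $\alpha>0$, (2) describes a minimizer of a Laplacian-penalized cost. Bellet et al. [9] gave a private algorithm for such costs, and Sadiev et al. [10] studied their non-private complexity. We know of no earlier matching error bounds for DP-Norm.

### B. Noise-Induced Bias and Network Topology

Averaged constant-step SGD is biased on non-quadratic costs [11]. Woodworth et al. [12] and Glasgow, Yuan, and Ma [13] used asymmetric piecewise quadratics to prove lower bounds for local SGD. Our hard cost borrows that idea. Here it must also be globally Lipschitz, and the noise passes through a primal-dual recursion that can oscillate.

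Bamieh et al. [14] expressed the variance of noisy linear consensus systems as spectral sums. Vogels, Hendrikx, and Jaggi [15] used the whole spectrum to analyze decentralized SGD. França and Bento [16] tuned over-relaxed ADMM for noiseless quadratic consensus. Formula (1) is a spectral sum of a similar kind, but it gives the worst case over convex costs.

## IV. Reformulation of DP-Norm

### A. Update Rule in Message Form

We study Algorithm 1 of [1] with synchronous communication, which is the setting analyzed there. Let $\eta=1/(\mu\Delta K)$ and $\gamma=1+\alpha\eta$. For $0\le r<R$ and $0\le k<K$,

$$w_i^{r,k+1}=\frac{\gamma}{\gamma+\eta\mu\Delta}\Big(w_i^{r,k}-\mu g_i^{r,k}+\frac{\mu\eta}\gamma\sum_{j\in\mathcal E_i}A_{i|j}z^r_{i|j}\Big),$$

$$\lambda_{i|j}^{r,k+1}=\frac\eta\gamma\big(z^r_{i|j}-A_{i|j}(w_i^{r,k+1}+n_i^r)\big),\qquad z_{j|i}^{r+1}=\frac2\eta\lambda_{i|j}^{r,K}-z_{i|j}^r,$$

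and $w^{r+1,0}=w^{r,K}$. The vector $g_i^{r,k}$ is the batch gradient at $w_i^{r,k}$. The noises $n_i^r\sim\mathrm{Norm}(0,\sigma^2I)$ are independent. The outputs $w^{\rm out}$ and $\lambda^{\rm out}$ are the uniform averages of $w^{r,k}$ and $\lambda^{r,k+1}$.

**TABLE I. Derived parameters**

| Symbol | Definition | Role |
|---|---|---|
| $h$ | $\mu K$ | step per round |
| $a$ | $\alpha/\Delta$ | denoising weight, with $\gamma h=a+h$ |
| $T$ | $hR$ | total step length |
| $\beta$ | $\gamma K/(\gamma K+1)$ | local memory |
| $b,\ q$ | $2/\gamma,\ 1-b$ | message weights |
| $\chi$ | $1+q=ba/h$ | message damping |

Put $u_{i|j}=A_{i|j}z_{i|j}$, $m_i=\Delta^{-1}\sum_{j\in\mathcal E_i}u_{i|j}$, and $x^r=w^{r,0}$. With Table I, the updates become

$$w_i^{r,k+1}=\beta w_i^{r,k}+(1-\beta)(m_i^r-\gamma h\,g_i^{r,k}),\qquad u_{j|i}^{r+1}=q\,u_{i|j}^r+b\,(x_i^{r+1}+n_i^r),\tag{4}$$

$$A_{i|j}\lambda_{i|j}^{r,k+1}=\frac{u_{i|j}^r-w_i^{r,k+1}-n_i^r}{\Delta\gamma h}.\tag{5}$$

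By (2), $w^*$ and $u^*_{i|j}=w_i^*+\Delta\gamma hA_{i|j}\lambda^*_{i|j}$ form a fixed point of the noiseless full-batch recursion.

### B. Effective Noise Level and Variance Factor

Define

$$\tau=\frac{\sigma\sqrt p}{\gamma h\sqrt R},\qquad \Psi(\nu)=\frac a\nu+\frac{h^2}{a+h\nu},\qquad \mathcal V=\frac1N\sum_\nu\min\{1,\Psi(\nu)\},\tag{6}$$

with $\Psi(0)=\infty$. The function $\Psi$ is decreasing, and $\Psi(\nu)\ge\Psi(2)\gtrsim a+h$.

For $\varepsilon\le1$ and unit Lipschitz constant, the smallest noise level allowed by [1, Theorem 1] gives

$$\tau\asymp\frac{\sqrt{p\log(e+\varepsilon/\delta)}}{\varepsilon}\Big(\frac1d+\frac1{KB}\Big).\tag{7}$$

Thus $\tau$ is the privacy error in the bound of [1]. Up to constants, it does not depend on $\alpha$, $\mu$, or $R$.

## V. Algorithm Analyses

Complete proofs are given in the appendices.

### A. Assumptions

**(A1: Costs)** Each per-sample cost is convex, 1-Lipschitz, and 1-smooth.

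**(A2: Initialization)** We have $w^{0,0}=0$ and $z^0=0$. Some solution of (2) satisfies $|w_i^*|\le1$ and $|\lambda^*_{i|j}|\le1$ for all $i,j$.

**(A3: Admissible hyperparameters)** We have $a\ge0$, $h>0$, and $5h+2a\le1$.

Assumption (A3) is exactly the step-size condition $\mu\le1/((2\gamma+3)K)$ of the privacy theorem in [1].

### B. Privacy Analysis

We first show that better privacy accounting cannot reduce (7) by more than a constant for full batches.

**Theorem 1 (Necessary noise level):** *Assume (A3), $B=d$, $T\ge1$, $\varepsilon\le1$, and $0<\delta\le\varepsilon/8$. If DP-Norm is $(\varepsilon,\delta)$-DP for all costs satisfying (A1), then*

$$\tau\gtrsim\frac{\sqrt{p\log(e+\varepsilon/\delta)}}{d\varepsilon}.$$

### C. Convergence Rate Analysis

**Theorem 2 (Lower bound):** *There is a constant $\tau_0\in(0,1/7]$, depending only on $\Delta$, with the following property. Suppose that the graph is vertex-transitive, (A3) holds, and $\tau\le\tau_0$. For every dimension and batch size, some instance satisfying (A1) and (A2) has*

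$$\mathrm{Err}\gtrsim\min\Big\{1,\ \frac1T+T\tau^2\mathcal V\Big\}.$$

*In this instance all per-sample costs are equal and $\lambda^*=0$. The bound holds for the primal term of (3) alone.*

**Theorem 3 (Upper bound):** *On every connected regular graph, under (A1)–(A3) with $B=d$ and $T\ge1$,*

$$\mathrm{Err}\lesssim\frac1T+T\tau^2\mathcal V .$$

*Proof sketch of Theorems 2 and 3:* Without gradients, noise in the eigenvector of $\nu$ produces variance at most of order $T\tau^2\Psi(\nu)$. We subtract this response for the eigenvectors with small $\Psi$. An energy inequality controls what remains, which gives Theorem 3.

For Theorem 2, take a cost that is steeper on one side of its minimizer. The same energy inequality shows that its gradients are too small to cancel recent noise, so the iterates spread out. A conservation law forces the average gradient to be nearly zero. The iterates therefore lean toward the flatter side, and averaging does not remove this bias.

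### D. Discussion

Denoising has two opposite effects on $\Psi$. It damps oscillations of the messages, which reduces $h^2/(a+h\nu)$. It also weakens the pull toward consensus, which increases $a/\nu$. The number of local steps enters only through $h$ and $\tau$.

As in [1], the target in (3) generally moves with $\alpha$. However, both theorems apply to the subclass with identical costs, where the target does not move. The gains below are therefore not an artifact of changing the target.

Theorem 2 concerns DP-Norm and is not a lower bound for all private protocols.

## VI. Optimal Hyperparameters

In this section the graph is vertex-transitive and $B=d$. We hold $0<\tau\le\tau_0$ fixed, which by (7) corresponds to a fixed privacy level. The *best error* is the infimum, over admissible hyperparameters, of the worst case of (3) under (A1) and (A2).

### A. Fixed Denoising Weight

**Corollary 1 (Error floor):** *Fix $0\le a\le1/4$. The best error over $\mu,K,R$ is of order*

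$$\tau\sqrt{\mathcal V_0},\qquad \mathcal V_0=\frac1N+\frac1N\sum_{\nu>0}\min\{1,a/\nu\}.$$

*Proof:* We have $\mathcal V\ge\mathcal V_0$ and $1/T+T\tau^2\mathcal V_0\ge2\tau\sqrt{\mathcal V_0}$. Conversely, $\mathcal V\to\mathcal V_0$ as $h\to0$. Choose $h$ small and $R$ so that $T$ is close to $1/(\tau\sqrt{\mathcal V_0})$. ∎

Since $\mathcal V_0\ge a/2$, a constant weight gives error of order $\tau$ for every $N$. The privacy error of [1] is then tight. Theorem 2 also covers mini-batches, so for a constant weight and the noise level of [1], neither term in (7) can be removed.

### B. Fixed Number of Rounds

**Corollary 2 (Benefit of denoising):** *Fix $R\ge1/\tau$. In each case of Table II, the best error is of order*

$$\tau\big(N^{-1/2}+(\tau R)^{-\varkappa}\big).$$

**TABLE II. Exponents, and rounds needed for error $O(\tau/\sqrt N)$ as $N\to\infty$**

| Graph | Denoising weight | $\varkappa$ | Rounds |
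|---|---|---|---|
| Ring | $\alpha=0$ | $1/5$ | $\Theta(N^{5/2}/\tau)$ |
| Ring | best, attained at $a\asymp h^{3/2}$ | $3/11$ | $\Theta(N^{11/6}/\tau)$ |
| $\frac1N\sum_{\nu>0}\nu^{-1}\le C_0$, e.g., expanders | zero or best | $1/3$ | $\Theta(N^{3/2}/\tau)$ |

In the last row, constants also depend on $C_0$.

*Proof:* The ring has eigenvalues $1-\cos(2\pi l/N)\asymp(l/N)^2$ for $|l|\le N/2$. Hence, for $t>0$,

$$\frac1N\sum_\nu\frac t{t+\nu}\asymp\frac1N+\min\{1,\sqrt t\}.$$

For $\nu>0$, we have $\min\{1,\Psi(\nu)\}\asymp\frac a{a+\nu}+\frac h{t+\nu}$ with $t=h+a/h$. Therefore

$$\mathcal V\asymp\frac1N+\sqrt a+\frac{h^{3/2}}{\sqrt{a+h^2}}.\tag{8}$$

When $t>1$, we used that the terms involving $h$ are $O(h)=O(\sqrt a)$.

For $a=0$, (8) is $1/N+h^{1/2}$. Comparing $a$ with $h^{3/2}$ shows that the minimum of (8) over $a$ is of order $1/N+h^{3/4}$, attained at $a=h^{3/2}$. In the last row, $a+h\lesssim\Psi(\nu)\le(a+h)/\nu$ gives $\mathcal V\asymp1/N+a+h$.

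It remains to minimize $1/T+T\tau^2(1/N+(T/R)^\theta)$ for $\theta=1/2,\,3/4,\,1$. With $\varkappa=\theta/(2+\theta)$, this is always at least a constant times the stated bound. The bound is attained at

$$T=\frac1{7\tau}\min\{\sqrt N,(\tau R)^\varkappa\}.$$

This choice has $T\ge1$ and $a\le h\le1/7$, so it is admissible. Finally, $R<1/\tau$ forces error $\gtrsim\tau$ by Theorem 2. The last column follows. ∎

## VII. Conclusion

We determined the worst-case error of synchronous, full-batch DP-Norm for convex costs on vertex-transitive graphs of bounded degree, in the regime of small noise and small error. The published privacy error is tight for a constant denoising weight. A tuned weight saves a polynomial number of rounds on rings, and at most a constant factor on expanders. Asynchronous communication, a matching mini-batch upper bound, and the exact dependence on the degree remain open.

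## Appendix A: Energy Inequality

A *trajectory* is a solution of (4) with an arbitrary input array $g$, noise $n$, and initial state $(x^0,u^0)$. It depends linearly on these three objects. Define

$$\Theta=\beta^K,\quad\Gamma=\frac\Theta{1-\Theta},\quad\pi_k=\frac{(1-\beta)\beta^{K-1-k}}{1-\Theta},\quad t_k=\frac{1-\beta^k}{1-\Theta}.$$

The weights $\pi_0,\dots,\pi_{K-1}$ sum to one. From $1+1/\gamma\le1/\Theta\le e^{1/\gamma}$ we get

$$\Theta\ge\tfrac13,\qquad\tfrac\gamma2\le\Gamma\le\gamma,\qquad\tfrac1{3K}\le\pi_k\le\tfrac3K,\qquad t_k\le\tfrac{3k}K.\tag{9}$$

Also, (A3) gives $h\le1/5$ and $\gamma h\le1/2$.

Let $\tilde g^r=\sum_k\pi_kg^{r,k}$. Unrolling (4) gives

$$\Gamma(x^{r+1}-x^r)=m^r-x^{r+1}-\gamma h\tilde g^r,\tag{10}$$

$$|w_i^{r,k}-(1-t_k)x_i^r-t_kx_i^{r+1}|\le\mu\sum_l|g_i^{r,l}|\le2h\Big(\sum_l\pi_l|g_i^{r,l}|^2\Big)^{1/2}.\tag{11}$$

In (11), the terms in $x^r$ and $m^r$ cancel. The coefficient of each $g_i^{r,l}$ is a difference of two numbers in $[0,\mu]$.

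Let $\mathsf E$ average over all randomness, a uniform node, a uniform round, and $k\sim\pi$. For an array $X$, write $\|X\|^2=\mathsf E|X_i^{r,k}|^2$. For a trajectory with iterates $X$, let $X^+$ be the array of round-end values $x_i^{r+1}$. Let $\dot X$ be the array $x_i^{r+1}-x_i^r$. Define

$$V^r=\frac\Gamma2|x^r|^2+\frac1{2b\Delta}\sum_{i,j}|u^r_{i|j}|^2,\qquad\mathcal D=\frac\chi{2\gamma h}\,\mathsf E\,\frac1\Delta\sum_{j\in\mathcal E_i}|u^r_{i|j}-x_i^{r+1}|^2.$$

By (11),

$$\|X-X^+\|\le\|\dot X\|+2h\|g\|.\tag{12}$$

The next lemma is a quantitative form of the nonexpansiveness of Peaceman–Rachford splitting; compare [3].

**Lemma 1 (Energy):** *Consider a square-integrable trajectory with a deterministic initial state.*

*(a) Suppose that each $n^r$ is centered and independent of the earlier noises and the inputs in rounds $0,\dots,r$. If $\mathbb E|n^r|^2=N_0p\sigma^2$, then*

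$$\mathsf E\langle g,X\rangle+\frac{\mathbb EV^R}{\gamma TN}+\frac{\|\dot X\|^2}{8h}+\mathcal D\le4h\|g\|^2+\frac{V^0}{\gamma TN}+T\tau^2\frac{N_0}N.$$

*If the initial state is zero, then also $\mathbb EV^R/(\gamma TN)\ge T|\mathsf Eg|^2/3$.*

*(b) With zero noise and zero initial state, $\|X\|\le6T\|g\|$.*

*Proof:* We use the identity

$$|qu+bx|^2-|u|^2=-2b\langle x,u-x\rangle-b\chi|u-x|^2.$$

Together with (10), it shows that in a round without noise,

$$V^{r+1}-V^r=-\gamma h\langle\tilde g^r,x^{r+1}\rangle-\frac\Gamma2|x^{r+1}-x^r|^2-\frac\chi{2\Delta}\sum_{i,j}|u^r_{i|j}-x_i^{r+1}|^2.\tag{13}$$

(a) Noise adds $\frac b2N_0p\sigma^2$ to the expectation of (13). Sum over $r$ and divide by $\gamma TN$. Then use $\Gamma/(2\gamma h)\ge1/(4h)$ and the following consequence of (12):

$$\mathsf E\langle g,X^+\rangle\ge\mathsf E\langle g,X\rangle-\frac{\|\dot X\|^2}{8h}-4h\|g\|^2.$$

This proves the first claim.

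For the second, let $\Lambda^r=\Gamma\sum_ix_i^r+\frac1{b\Delta}\sum_{i,j}u^r_{i|j}$. By (4) and (10), its increment is $\sum_i(n_i^r-\gamma h\tilde g_i^r)$. Hence $\mathbb E\Lambda^R=-\gamma TN\,\mathsf Eg$. Cauchy–Schwarz gives $|\Lambda^R|^2\le2N(\Gamma+1/b)V^R\le3\gamma NV^R$, and the claim follows.

(b) By (13) and $V^r\ge\gamma|x^r|^2/4$, we have $\max_r|x^r|\le4h\sum_r|\tilde g^r|$. Now (11) gives $\|X\|\le(4T+2h)\|g\|$. ∎

## Appendix B: Response to Noise

Let $\varphi$ be a unit eigenvector of $P$ with eigenvalue $\rho=1-\nu$. Consider the scalar trajectory with zero input and zero initial state, whose only nonzero noise is $n^0=\varphi$.

Put $o_i=\Delta^{-1}\sum_{j\in\mathcal E_i}u_{j|i}$ and $v^r=x^{r+1}+n^r$. By (4),

$$m^{r+1}=qo^r+bPv^r,\qquad o^{r+1}=qm^r+bv^r.$$

Thus $x^r=\psi_r\varphi$, where $\psi_r$ is a polynomial in $\rho$. Taking generating functions here and in (10) gives

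$$\hat\psi(\zeta):=\sum_r\psi_r\zeta^{-r}=\frac{\omega(\rho\zeta+q)}{(\zeta-1)(\zeta+q)(\zeta-\Theta q)+\omega\nu\zeta^2},\qquad\omega=(1-\Theta)b.\tag{14}$$

In particular, $\psi_0=\psi_1=0$ and $\psi_2=\omega\rho$. By (9), each of

$$1-\Theta,\qquad1-\Theta q=1-\Theta+\Theta b,\qquad1-\Theta q^2=1-\Theta+\Theta b\chi$$

is of order $b$. Hence $\omega\asymp b^2$. Write $S_\nu(n)=\sum_{r\le n}\psi_r^2$.

**Lemma 2 (Noise response):** *Under (A3), the following hold.*

*(a) $hS_\nu(n)\lesssim b^2\Psi(\nu)$ for $\nu>0$ and all $n$.*

*(b) $S_\nu(2n)\lesssim S_\nu(n)$ for $n\ge3$.*

*(c) $hS_\nu(n)\gtrsim b^2\rho^2\min\{hn,\Psi(\nu)\}$ for $\rho>0$ and $n\ge1/h$.*

*Proof of (a):* By continuity, we may assume $0<\nu<2$. Substitute $\zeta=(1+y)/(1-y)$. Then $\hat\psi/(1-y)=\omega F(y)/Q(y)$, where

$$F(y)=(\rho+q)-2qy+(q-\rho)y^2$$

and the cubic $Q$ has coefficients

$$Q_0=\omega\nu,\qquad Q_1=2\chi(1-\Theta q)+\omega\nu,\qquad Q_2=4(1+\Theta q^2)-\omega\nu,$$

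$$Q_3=4(1-\Theta q^2)-Q_1=b\,[\,2\Theta\chi+(1-\Theta)(1+\rho)\,].$$

We have $Q_1Q_2-Q_0Q_3=8\Xi$, where

$$\Xi=\chi(1-\Theta q)(1+\Theta q^2)+\Theta q^2\omega\nu>0.$$

Since $Q_0,Q_1,Q_3>0$, the Routh–Hurwitz criterion shows that $Q$ is stable. The roots of the denominator of (14) therefore lie in the open unit disk.

For a stable cubic $Q$ and a real quadratic $F$, the classical integral formula [17] is

$$\frac1{2\pi}\int_{\mathbb R}\Big|\frac{F(\mathrm it)}{Q(\mathrm it)}\Big|^2dt=\frac{F_2^2Q_1/Q_3+F_1^2-2F_0F_2+F_0^2Q_2/Q_0}{2(Q_1Q_2-Q_0Q_3)}.$$

By Parseval's identity, $S_\nu(\infty)$ is $2\omega^2$ times this quantity. Here $F_1^2-2F_0F_2=F_0^2+F_2^2$, so

$$S_\nu(\infty)=\frac{\omega^2}{2\Xi}\Big[\frac{(1-\Theta q^2)(\rho-q)^2}{Q_3}+\frac{(1+\Theta q^2)(\rho+q)^2}{\omega\nu}\Big].$$

If $\chi<1/2$, then $b$ and $|q|$ are of order one. Treating this case and $\chi\ge1/2$ separately gives $\Xi\asymp b(\chi+\nu)$ and $Q_3\asymp b(\chi+1+\rho)$. Also $|\rho-q|\le\chi+1+\rho$ and $|\rho+q|\le\chi+\nu$. Hence

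$$\frac{hS_\nu(\infty)}{b^2}\lesssim\frac{hb}{\chi+\nu}+\frac{h(\chi+\nu)}{b\nu}\le\frac{2h^2}{a+h\nu}+\frac a\nu+\frac{a+h}2\lesssim\Psi(\nu).$$

*Proof of (b):* By continuity, the three roots $\zeta_1,\zeta_2,\zeta_3$ lie in the closed unit disk for all $\nu\in[0,2]$. Let $\mathsf S$ be the forward shift. The sequence $(\psi_r)_{r\ge1}$ is annihilated by $\prod_j(\mathsf S-\zeta_j)$, and hence by $\prod_j(\mathsf S^l-\zeta_j^l)$. Thus

$$|\psi_{r+3l}|\le3|\psi_{r+2l}|+3|\psi_{r+l}|+|\psi_r|.$$

Take $l=\lfloor n/3\rfloor\ge n/5$, square, and sum over $n-3l<r\le n-2l$. This gives $S_\nu(n+l)\le20S_\nu(n)$. Four applications prove (b). This is an elementary relative of the Turán–Nazarov inequality [18].

*Proof of (c):* Suppose that $\vartheta\ge1/n$ and $|\zeta|\ge1+\vartheta$. Then

$$\vartheta|\hat\psi(\zeta)|^2\le\sum_r\psi_r^2(1+\vartheta)^{-r}\lesssim S_\nu(n).\tag{15}$$

The first step is Cauchy–Schwarz. The second uses $(1+\vartheta)^n\ge2$ and (b) on dyadic blocks. We apply (15) at two points.

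*A real point.* Suppose that $a>0$, and that $\chi\ge1$ or $\nu\le\chi/2$. Take $\zeta=1+\vartheta$ with $\vartheta=1/n+b\nu/\chi\le2b$. The denominator of (14) is $O(b\vartheta(\vartheta+\chi))$, because $b\nu\le\chi\vartheta$. Moreover,

$$\rho\zeta+q=\rho\vartheta+\chi-\nu\ge\rho(\vartheta+\chi)/2.$$

So $|\hat\psi(\zeta)|\gtrsim b\rho/\vartheta$, and (15) gives

$$S_\nu(n)\gtrsim b^2\rho^2\min\{n,a/(h\nu)\}.\tag{16}$$

If $\chi\ge1$, then $a\ge h$ and $\Psi(\nu)\le2a/\nu$, which proves (c).

Now let $\chi<1$, so that $b\asymp\omega\asymp1$. We have $S_\nu(n)\ge\psi_2^2\gtrsim\rho^2$. This gives (16) also when $\nu>\chi/2$. It remains to handle the second term of $\Psi$, that is, to show

$$S_\nu(n)\gtrsim\rho^2\min\{n,1/(\chi+\nu)\}.\tag{17}$$

For $\nu>1/2$, this again follows from $\psi_2$.

*A complex point.* For $\nu\le1/2$, take $\zeta=1+\xi$, where

$$\xi=\vartheta+\mathrm it,\qquad\vartheta=\frac1n+\chi+4\nu,\qquad t^2=\frac{\omega\nu}{1-\Theta q}.$$

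Then $|\xi|^2\lesssim\vartheta$. The denominator of (14) equals

$$(1-\Theta q)(\xi^2+t^2)+O\big(|\xi|(|\xi|^2+\chi+\nu)\big)=O(\vartheta|\xi|),$$

because $\xi^2+t^2=\vartheta(\xi+\mathrm it)$. The numerator has modulus $\omega|\rho\xi+\chi-\nu|\ge\omega|\xi|/4$. Hence $|\hat\psi(\zeta)|\gtrsim1/\vartheta$, and (15) proves (17). ∎

## Appendix C: Proof of Theorem 3

### A. An A Priori Bound

For $M\ge1$, define

$$s_M^2=\frac{T\tau^2}N\sum_\nu\min\{M,\Psi(\nu)\}.$$

Fix an orthonormal eigenbasis of $P$. Call an eigenvector *fast* if $\Psi(\nu)\le M$, and *slow* otherwise.

Consider a run with exact gradients. Its deviation from $(w^*,u^*)$ is the sum of two trajectories:

- $Y$ has zero input, zero initial state, and the fast part of the noise.
- $X$ has input $g_i^{r,k}=\nabla f_i(w_i^{r,k})-\nabla f_i(w_i^*)$, initial state $-(w^*,u^*)$, and the slow part of the noise.

Below, $V$ and $\mathcal D$ refer to $X$. Put $\mathcal A=\mathsf E\langle g,w-w^*\rangle$.

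**Lemma 3 (A priori bound):** *Assume (A1)–(A3), and let each $f_i$ be $\kappa$-smooth with $\kappa\le1/M$. Then $\|g\|^2\le\kappa\mathcal A$ and*

$$\mathcal A+\frac{\mathbb EV^R}{\gamma TN}+\frac{\|\dot X\|^2}h+\mathcal D\lesssim\frac{V^0}{\gamma TN}+\frac{s_M^2}M.$$

*Proof:* The first claim is cocoercivity of the gradient. Note that $p\sigma^2b^2/h=4T\tau^2$. By Lemma 2(a), the round values of $Y$ satisfy

$$\frac1N\mathbb E|Y^{r,0}|^2=\frac{p\sigma^2}N\sum_{\rm fast}S_\nu(r)\lesssim s_M^2.\tag{18}$$

By (11), $\|Y\|\lesssim s_M$. Since $\|g\|^2\le\mathcal A/M$,

$$\mathsf E\langle g,X\rangle\ge\mathcal A-\|g\|\|Y\|\ge0.9\,\mathcal A-Cs_M^2/M.$$

Also $4h\|g\|^2\le0.8\,\mathcal A$. The number $N_0$ of slow eigenvectors satisfies $T\tau^2N_0/N\le s_M^2/M$. The gradients in round $r$ depend only on noise from earlier rounds, so Lemma 1(a) applies and gives the result. ∎

### B. Primal and Dual Errors

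Take $M=\kappa=1$ and put $\mathcal B=1/T+T\tau^2\mathcal V$. By (A2), $V^0\lesssim\gamma N$, so the bound in Lemma 3 is $O(\mathcal B)$. By convexity and (9), the primal term of (3) is at most $3\mathcal A\lesssim\mathcal B$.

For the dual term, define for an edge array $U$

$$[U]^2=\frac a{(\gamma h)^2}\cdot\frac1{N\Delta}\sum_{i,j}\mathbb E\Big|\frac1{RK}\sum_{r,k}U^{r,k}_{i|j}\Big|^2.$$

This is a squared seminorm. Its prefactor equals $\chi/(2\gamma h)$ and is at most $1/(4h)$. By (5), the dual term is $[U]^2$, where $U$ is the deviation of $u^r_{i|j}-w_i^{r,k+1}-n_i^r$ from its stationary value. We split $U$ into five parts.

1. The part $u^r_{i|j}-x_i^{r+1}$ of $X$ contributes at most $\mathcal D\lesssim\mathcal B$.
2. The part $x_i^{r+1}-w_i^{r,k+1}$ of $X$ contributes $O(\|X-X^+\|^2/h)$, which is $O(\mathcal B)$ by (12).
3. The slow part of $-n_i^r$ contributes at most $a\tau^2$. This is $O(\mathcal B)$, since $\mathcal V\ge a/2$ and $T\ge1$.
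4. The part $x_i^{r+1}-w_i^{r,k+1}$ of $Y$ equals $(1-t_{k+1})(Y_i^{r+1,0}-Y_i^{r,0})$. It telescopes in $r$, and by (18) it contributes $O(s_1^2/(hR^2))=O(\mathcal B)$.
5. The remaining part is $E^r_{i|j}=u^r_{i|j}-x_i^{r+1}-n_i^r$ of $Y$.

To bound part 5, fix a fast unit eigenvector $\varphi$. Let $H^r$ be the value of $E^r$ for the scalar trajectory with zero input, zero initial state, and constant noise $n^r\equiv\varphi$. By linearity, the $\varphi$-coefficient of $n^t$ enters $\sum_{r<R}E^r$ with multiplier $H^{R-1-t}$. These coefficients are independent. The contribution of $\varphi$ to $[E]^2$ is therefore

$$\frac{\gamma h\tau^2}{NR}\cdot\frac\chi{2\Delta}\sum_{r<R}\sum_{i,j}|H^r_{i|j}|^2.\tag{19}$$

The recursion with constant noise has the equilibrium

$$x^\infty=(\chi/\nu-1)\varphi,\qquad H^\infty_{i|j}=(\varphi_j-\varphi_i)/\nu,\qquad u^\infty_{i|j}=\chi\varphi_i/\nu+H^\infty_{i|j}.$$

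Here $\Delta^{-1}\sum_{i,j}|H^\infty_{i|j}|^2=2/\nu$, and the energy of the equilibrium is $V^\infty\lesssim\gamma(\chi^2/\nu^2+1/\nu)$. Applying (13) to the deviation from this equilibrium gives

$$\frac\chi{2\Delta}\sum_r\sum_{i,j}|H^r_{i|j}-H^\infty_{i|j}|^2\le V^\infty.$$

Since $\chi\gamma h=2a$, (19) is at most a constant times

$$\frac{\tau^2}N\Big[\frac a\nu+\frac1T\Big(\frac{a^2}{\nu^2}+\frac{(a+h)^2}\nu\Big)\Big].$$

For a fast eigenvector, $a/\nu\le\Psi(\nu)\le1$ and

$$\frac{h^2}\nu=\frac{h^2}{a+h\nu}\Big(\frac a\nu+h\Big)\le2\Psi(\nu).$$

So (19) is $O(\tau^2\Psi(\nu)/N)$. Summing over the fast eigenvectors gives $O(\tau^2\mathcal V)=O(\mathcal B)$. ∎

## Appendix D: Proof of Theorem 2

We use two instances. In each, all per-sample costs are equal, so every batch gradient is exact and $\lambda^*=0$.

### A. An Instance With Slow Progress

Let $\mathrm{Hub}(v)=|v|^2/2$ for $|v|\le1$, and $|v|-1/2$ otherwise. Fix a unit vector $v_0$ and take

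$$f_i(w)=\kappa\,\mathrm{Hub}(w-v_0),\qquad\kappa=\min\{1,1/(36T)\}.$$

The expected iterates form a noiseless trajectory with zero initial state and inputs of norm at most $\kappa$. By Lemma 1(b) and (9), the node average of $\mathbb Ew_i^{\rm out}$ has norm at most $18T\kappa\le1/2$. Jensen's inequality gives

$$\mathrm{Err}\ge\kappa/8\gtrsim\min\{1,1/T\}.\tag{20}$$

### B. An Instance With Noise-Induced Bias

We claim that there is a constant $c_0\in(0,1/8]$ with the following property. If $M\ge1$ satisfies

$$M\le c_0T\qquad\text{and}\qquad s_M\le c_0M,\tag{21}$$

then some instance has $\mathrm{Err}\gtrsim s_M^2/M$.

Write $s=s_M$ and $\kappa=\epsilon_0^2/M$, where the constant $\epsilon_0\in(0,1]$ is chosen below. Define a convex function $\phi$ by

$$\phi(0)=0,\qquad\phi'(x)=\mathrm{clip}_{[-1,1]}\big(\kappa x_+-\kappa x_-/20\big),$$

where $x_\pm=\max\{\pm x,0\}$. Take $f_i(w)=p^{-1}\sum_{l=1}^p\phi(\sqrt p\,w_l)$. This satisfies (A1) and (A2) with $w^*=0$.

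Each coordinate, multiplied by $\sqrt p$, follows a scalar run $W$ with cost $\phi$ and noise variance $p\sigma^2$. This run has the same $\tau$, and its primal error equals that of the original run. Put $g=\phi'(W)$. Since $V^0=0$, Lemmas 1(a) and 3 give

$$\mathsf E[gW]\lesssim\frac{s^2}M,\qquad\|g\|\lesssim\frac{\epsilon_0s}M,\qquad|\mathsf Eg|\lesssim\frac s{\sqrt{MT}}.\tag{22}$$

The constants here do not depend on $\epsilon_0$.

*Step 1: The iterates spread out.* Let $n=\lceil M/h\rceil$ and divide the rounds into blocks of length $2n$. By (21), complete blocks cover at least half of the rounds. Within a block, write

$$W=W^{\rm old}+Z+D.$$

The three terms are the responses to the state at the start of the block, to the noise in the block, and to the inputs $g$ in the block.

The array $Z$ is centered Gaussian and independent of $W^{\rm old}$. By symmetry, each entry satisfies $\mathbb E|W^{\rm old}+Z|\ge\mathbb E|Z|$. Lemma 1(b), applied on the block, gives $\|D\|\lesssim M\|g\|$ there.

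Count rounds from the start of the block. The covariance of $Z^{r,0}$ is a polynomial in $P$. By vertex-transitivity, every node has the same variance

$$\varsigma_r^2=\frac{p\sigma^2}N\sum_\nu S_\nu(r).$$

For $r\ge n$, Lemma 2(c) gives

$$\varsigma_r^2\gtrsim\frac{T\tau^2}N\sum_\nu\rho_+^2\min\{M,\Psi(\nu)\}\ge s^2\cdot\frac1N\sum_\nu\rho_+^2\ge\frac{s^2}{4\Delta^2}.$$

The second step is Chebyshev's sum inequality, since both factors are nonincreasing in $\nu$. For the third, $\operatorname{tr}P=0$ and $\operatorname{tr}P^2=N/\Delta$ imply $\sum\rho_+=\frac12\sum|\rho|\ge N/(2\Delta)$, and Cauchy–Schwarz applies.

By (11), $Z^{r,k}=(1-t_k)Z^{r,0}+t_kZ^{r+1,0}$. Lemma 2(b) gives $\varsigma_{r+1}\le C\varsigma_r$. Hence $Z_i^{r,k}$ has standard deviation at least $\varsigma_r/2$ whenever $t_k\le1/(2+2C)$. By (9), these indices $k$, which include $k=0$, have total $\pi$-weight $\gtrsim1$.

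Averaging over the blocks and using (22), we obtain $\mathsf E|W|\ge2c_1s-C\epsilon_0s$ for a constant $c_1\in(0,1]$. Fix $\epsilon_0$ so small that

$$\mathsf E|W|\ge c_1s.\tag{23}$$

*Step 2: The spread is mostly on one side.* For every real $x$,

$$x_+-x_-/20\le\phi'(x)/\kappa+x\phi'(x).$$

Indeed, the first term on the right suffices when $\kappa x\le1$. Otherwise the second term equals $x$. By (21) and (22),

$$\mathsf E[W_+-W_-/20]\le Cs\big(\epsilon_0^{-2}\sqrt{c_0}+c_0\big).\tag{24}$$

Let $\overline W$ be the node average of the expected output. The output weights $k$ uniformly, so (9) gives

$$\overline W\le3\,\mathsf EW_+-\tfrac13\mathsf EW_-\le4\,\mathsf E[W_+-W_-/20]-\tfrac18\mathsf E|W|.$$

For small enough $c_0$, (23) and (24) imply $\overline W\le-c_1s/16$. Since $\kappa s\le1$, Jensen's inequality gives

$$\mathrm{Err}\ge\phi(-c_1s/16)=\frac\kappa{40}\Big(\frac{c_1s}{16}\Big)^2\gtrsim\frac{s^2}M.$$

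This proves the claim.

### C. Choice of the Scale

If $T<1/c_0$, then (20) proves the theorem. Otherwise, let $M$ be the smallest number at least 1 with $s_M\le c_0M$. It exists because $s_M$ is continuous in $M$ and $s_M^2\le T\tau^2M$.

If $M=1$, then (21) holds, and the claim gives $\mathrm{Err}\gtrsim T\tau^2\mathcal V$.

If $M>1$, then $c_0^2M^2=s_M^2\le T\tau^2M$. With $\tau_0=c_0^{3/2}$, this implies $M\le c_0T$. The claim gives $\mathrm{Err}\gtrsim c_0^2M\gtrsim1$.

Taking the worse of this instance and the one in (20) proves the theorem. ∎

## Appendix E: Proof of Theorem 1

Use the per-sample cost $\langle\xi,w\rangle$ with $|\xi|\le1$. The gradient at node $i$ is then the sample mean $\bar\xi_i$.

By (4), the transcript determines $x_i^{r+1}+n_i^r$. By (10), $x_i^{r+1}$ equals a known function of the incoming messages minus $(1-\Theta^{r+1})\gamma h\bar\xi_i$. The transcript therefore determines the Gaussian vector

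$$\big(n_i^r-(1-\Theta^{r+1})\gamma h\bar\xi_i\big)_{r<R}.$$

One sample can change $\bar\xi_i$ by $2/d$. We have $R\ge1/h\ge2\gamma$, and $\Theta^{r+1}\le1/2$ whenever $r+1\ge\gamma$. Hence the mean of this vector can move by $\varrho\sigma$, where

$$\varrho\ge\frac{\gamma h\sqrt{R/2}}{d\sigma}=\frac{\sqrt{p/2}}{d\tau}.$$

The privacy loss $\mathcal L$ of this Gaussian shift has law $\mathrm{Norm}(\varrho^2/2,\varrho^2)$. As in [19], applying DP to the event $\{\mathcal L>\varepsilon\}$ gives

$$\delta\ge\mathbb E(1-e^{\varepsilon-\mathcal L})_+\ge\frac\varepsilon2\Pr[\mathrm{Norm}(0,1)\ge2\varepsilon/\varrho].$$

Since $2\delta/\varepsilon\le1/4$, we have $2\varepsilon/\varrho\ge1/2$. For $t\ge1/2$, the Gaussian tail at $t$ is at least $e^{-Ct^2}$. Thus $\varepsilon/\varrho\gtrsim\sqrt{\log(e+\varepsilon/\delta)}$, which proves the theorem. ∎
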